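# Learning to predict all local properties of a quantum process at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Chen and Preskill showed that polynomially many experiments on an arbitrary $n$-qubit process suffice to predict any one local property of its output, to constant accuracy, on most inputs from a locally flat distribution. The inputs on which the prediction fails may depend on the property. We ask how many experiments are needed if, on most inputs, all local properties must be correct at the same time. The answer is $n^{\Theta(\log\log n)}$. The upper bound improves on the $n^{O(\log n)}$ that follows from earlier work. It uses only random product inputs and random Pauli measurements, and it holds for every locally flat test distribution, however entangled. The lower bound holds for adaptive protocols with quantum memory. More generally, for $M\le n$ properties and accuracy $\epsilon\ge1/n$, the exponent of $n$ grows as $\log(1/\epsilon)+\log\log M$. The main step is to show that the rare inputs on which a bounded observable is large can be reached by a random walk that has a short description.

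## I. Introduction

Let $\mathcal E$ be an unknown CPTP map on $n$ qubits. After experimenting on $\mathcal E$, we wish to predict $\operatorname{tr}(O\mathcal E(\rho))$ for new states $\rho$ and local observables $O$. Huang, Chen and Preskill [1] found that this is possible with no assumption on $\mathcal E$, provided that $\rho$ comes from a *locally flat* distribution $\mathcal D$, meaning one that is invariant under single-qubit Clifford gates. From $n^{O(\log(1/\epsilon))}$ experiments they obtain a predictor $h$ with

$$\sup_O\ \mathbb E_{\rho\sim\mathcal D}\,\big|h(\rho,O)-\operatorname{tr}(O\mathcal E(\rho))\big|^2\le\epsilon. \tag{1}$$

Often we need more than (1). We may want the whole magnetization profile of the output, or the location of its largest local correlation. We may also choose $O$ after seeing $\rho$. These uses require the supremum to be taken after the input is drawn:

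$$\Pr\Big[\ \sup_O\big|h(\rho,O)-\operatorname{tr}(O\mathcal E(\rho))\big|\le\epsilon\ \Big]\ge1-\delta. \tag{2}$$

For a single unknown state, classical shadows predict all local observables together at only logarithmic extra cost [2]. It is natural to ask whether the same is true for processes.

Work following [1] has sharpened its norm inequalities [3], treated general product distributions [4] and statistical queries [5], and compared average errors between input ensembles [6]. The learning guarantees for many observables in [4, 5] are of type (1), with the average taken separately for each observable. One can derive (2) from (1) by making the mean squared error inverse polynomial and taking a union bound. This costs $n^{O(\log n)}$ experiments. We know of no better upper bound for (2), and of no superpolynomial lower bound at constant accuracy.

In this work we show that the cost of (2) is $n^{\Theta(\log\log n)}$ for constant $\epsilon$ and $\delta$. Simultaneous prediction is therefore superpolynomially harder than prediction of one property at a time, although the exponent is exponentially smaller than the union bound suggests. The upper bound still holds when $\delta=1/\mathrm{poly}(n)$. As a result, it also covers every test distribution whose density relative to a locally flat one is polynomially bounded.

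Our results concern the number of experiments. The learning algorithm is not computationally efficient, and it takes a classical description of the test state. The constant in the exponent of the upper bound is very large.

## II. Predicting one property and predicting all of them

Two examples show what changes between (1) and (2). In both, the input is a random product of single-qubit stabilizer states.

### A. High-weight terms cannot be discarded

The algorithm of [1] expands $\mathcal E^\dagger(O)$ in Pauli operators and keeps those of weight $O(\log(1/\epsilon))$. Divide the qubits into groups of $m=\lfloor\frac12\log_3n\rfloor$, and let $\mathcal E$ be a CNOT circuit that writes the parity of each group onto its first qubit. The observable $Z$ on that qubit evolves into $Z^{\otimes m}$, whose expectation is $\pm1$ with probability $3^{-m}\ge n^{-1/2}$. On almost every input this happens for some group, while truncation below weight $m$ predicts zero.

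Terms of weight $\Theta(\log n)$ therefore matter for (2). There are $n^{\Theta(\log n)}$ of them, so we cannot afford to learn them all.

### B. Small fluctuations have large extremes

Suppose instead that $\mathcal E$ measures all qubits in the $Z$ basis and polarizes each output qubit according to its own random degree-$k$ polynomial of the outcomes. Each output expectation then fluctuates with the input on the scale $3^{-k/2}$. For (1), this can be ignored once $k$ is a large constant.

The largest of $n$ such fluctuations, however, has size about $3^{-k/2}\sqrt{\log n}$. It remains of order one until $k\approx\log_3\log n$. To say which qubits are extreme, one must learn polynomials with about $n^k$ coefficients. This example leads to our lower bound.

## III. Algorithm for predicting all local properties

We use the dataset $S_N(\mathcal E)$ of [1]. Experiment $\ell$ applies $\mathcal E$ to a uniformly random product stabilizer state $\psi_\ell$ and measures each output qubit in a random Pauli basis, with outcomes $|s_{\ell,i}\rangle$. Write

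$$y_\ell(O)=\operatorname{tr}\Big(O\bigotimes_{i=1}^n\big(3|s_{\ell,i}\rangle\langle s_{\ell,i}|-I\big)\Big),$$

which is an unbiased estimate of $\operatorname{tr}(O\mathcal E(\psi_\ell))$ [2].

Let $\|\cdot\|$ be the spectral norm, let $\|\cdot\|_{\mathrm{Pauli},p}$ be the $\ell_p$ norm of the Pauli coefficients, and let $\langle W,A\rangle=2^{-n}\operatorname{tr}(WA)$. Logarithms are natural unless a base is shown, and $n\ge2$.

A *bounded-degree* observable is a sum of terms on at most $\kappa=O(1)$ qubits each, with every qubit involved in $O(1)$ terms. By [1, Corollary 4], there is a constant $C_*\ge1$ such that these observables satisfy

$$\|O\|_{\mathrm{Pauli},1}\le C_*\|O\|. \tag{3}$$

### A. ML algorithm

The *orbit* of a state is the set of its images under products of single-qubit Clifford gates. Theorem 3 below assigns to each orbit a finite set $\mathcal W$ of Hermitian operators, which we call witnesses. They do not depend on $\mathcal E$. Given a test state $\rho$, the algorithm takes the witnesses of its orbit and proceeds in three steps.

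1. For each witness $W=\sum_Pw_PP$ and each target observable $O$, estimate $\langle W,\mathcal E^\dagger(O)\rangle$ by a median of means of
$$X_\ell(W,O)=y_\ell(O)\sum_P3^{|P|}w_P\operatorname{tr}(P\psi_\ell). \tag{4}$$
2. Find any CPTP map $\hat{\mathcal E}$ that agrees with all these estimates, within a tolerance of order $\epsilon$.
3. Output $h(\rho,O)=\operatorname{tr}(O\hat{\mathcal E}(\rho))$.

When there are more than $n$ target observables, step 1 uses the Pauli operators of weight at most $\kappa$ in their place. The algorithm does not need to know $\mathcal D$.

### B. Rigorous guarantee

**Theorem 1 (Sample complexity upper bound).** *Let $\epsilon,\delta\in(0,1/10]$. Consider a family of $M$ bounded-degree observables of norm at most one, where $M=\infty$ is allowed, and let $M_*=\min(M,n)$. With a dataset of size*

$$N=\Big(\frac n{\epsilon\delta}\Big)^{O\left(\log(1/\epsilon)+\log\log(M_*/\delta)\right)},$$

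*the algorithm achieves (2) for this family, for every CPTP map $\mathcal E$ and every locally flat $\mathcal D$. The probability in (2) is over the dataset and $\rho\sim\mathcal D$.*

The next theorem allows any protocol that calls $\mathcal E$ a total of $N$ times and then outputs a classical description of a function $h$. Ancillas, adaptivity and quantum memory are permitted.

**Theorem 2 (Sample complexity lower bound).** *There is an absolute constant $M_0$ for which the following holds. Let $M_0\le M\le n$ and $1/n\le\epsilon\le1/10$. Suppose that, for every $\mathcal E$, a protocol achieves (2) with $\delta=1/2$ for the observables $Z_1,\dots,Z_M$ on random product stabilizer states. Then*

$$N\ge\frac1M\left(\frac{\epsilon^2}8\binom nk-2\right),\qquad k=\left\lfloor\log_3\frac{\log M}{1200\,\epsilon^2}\right\rfloor.$$

The lower bound is $n^{(1-o(1))k-O(1)}$. For constant $\delta$, the two exponents therefore agree up to a constant factor as soon as $\log(1/\epsilon)+\log\log M$ exceeds an absolute constant.

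**Corollary 1 (Predicting all local properties).** *Fix $\epsilon,\delta\in(0,1/10]$. The number of experiments needed to achieve (2) for all bounded-degree observables of norm at most one is at least $n^{\log_3\log n-O(1)}$ and at most $n^{O(\log\log n)}$.*

Multiplying the test distribution by a density at most $n^c$ multiplies the failure probability by at most $n^c$. Applying Theorem 1 with $\delta n^{-c}$ in place of $\delta$ gives the following.

**Corollary 2 (Smooth input distributions).** *For fixed $c$, the upper bound of Corollary 1 holds for every distribution $\mathcal D'\le n^c\mathcal D$ with $\mathcal D$ locally flat. Neither distribution needs to be known.*

For example, $\mathcal D'$ may be obtained by conditioning $\mathcal D$ on any event of inverse polynomial probability, even an event that depends on $\mathcal E$.

## IV. Proof ideas

Appendices A–C develop the tools, Appendix D constructs the witnesses, and Appendix E proves Theorem 1. Appendix F proves Theorem 2 and can be read separately.

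### A. Few witnesses for rare errors

Let $\Omega$ be the single-qubit Clifford group modulo phases, so $|\Omega|=24$. Let $\gamma$ be the uniform measure on $\Omega^n$. For a fixed state $\rho$ and $x\in\Omega^n$, put

$$U_x=x_1\otimes\cdots\otimes x_n,\qquad\rho_x=U_x\rho U_x^\dagger,\qquad f_A(x)=\operatorname{tr}(A\rho_x).$$

The prediction error on the orbit of $\rho$ is $2f_A$, where $A=(\hat{\mathcal E}^\dagger(O)-\mathcal E^\dagger(O))/2$. We must detect when it is large on even a small fraction of the orbit.

**Theorem 3 (Witnesses for rare errors).** *Let $\rho$ be an $n$-qubit state and let $\epsilon,\delta\in(0,1/10]$. Put $d=\lceil C_0\log(1/(\epsilon\delta))\rceil$, where $C_0$ is a large absolute constant. There is a set $\mathcal W$ of $O(d)$-local Hermitian operators with*

$$\log|\mathcal W|\le(d/\epsilon)^{O(d+\log n)},\qquad\max_{W\in\mathcal W}\|W\|_{\mathrm{Pauli},2}\le(d/\epsilon)^{O(d)},$$

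*that has the following property. If $A$ is Hermitian, $\|A\|\le1$ and $\gamma(|f_A|>\epsilon)>\delta$, then $|\langle W,A\rangle|\ge\epsilon/8$ for some $W\in\mathcal W$.*

For constant $\epsilon$ and $\delta=1/\mathrm{poly}(n)$, the witnesses have weight $O(\log n)$, as Section II A demands. Yet each is specified by only $n^{O(\log\log n)}$ bits.

### B. A walk with a short description

Start at one point where $f_A$ is large. Naming it costs $O(n)$ bits. Now refresh the coordinates block by block, each time choosing among a few random candidates so as to keep $f_A$ large. After $\mathrm{poly}(d/\epsilon)$ steps every coordinate has been refreshed. The endpoint has nearly maximal entropy, and $f_A$ is still large there. The low-degree part of its law will be the witness.

The walk consults $f_A$, which has no short description. But each step needs $f_A$ only on average under the current law of the walk, and only to accuracy $1/\mathrm{poly}(d/\epsilon)$. At each step we therefore substitute an approximation adapted to the current law, which is itself determined by the earlier approximations. The exponent $\log(d/\epsilon)$ comes from this accuracy.

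### C. Approximation under a known measure

The current law is not locally flat, so the truncation argument of [1] does not apply to it. Appendix C replaces Pauli weight by the spectrum of a Markov chain that measures $\rho_x$ and guesses $x$. The measurement is a variant of the pretty good measurement [7]. The chain is hypercontractive up to a controlled loss. An iteration familiar from the theory of heat kernels [8] shows that it is well spread after $O(\log n)$ steps, and this bounds the number of relevant modes.

### D. Keeping the law concentrated

That bound requires $f_A$ to be close to a polynomial of degree $O(d)$ under the current law. Errors in the simulation can move a little mass to points where such polynomials are enormous. To control this, we split the law into concentrated pieces before each step and keep one piece. The splitting adapts Austin's decomposition by dual total correlation [9]. On a concentrated piece, Appendix B constructs the required polynomial by conformal resummation, a classical device that also underlies Barvinok's interpolation method [10].

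## V. Outlook

The main open question is computational. Can (2) be achieved in time $n^{O(\log\log n)}$, perhaps with chosen inputs? It would also be useful to have a predictor that reads only reduced density matrices of the test state, as the predictor of [1] does.

We have determined the exponent up to a constant factor. The lower bound suggests that its true value may be $(1+o(1))\log_3\log n$. Finally, one can ask for the whole reduced output state on $\log n$ qubits in trace distance, which our method does not cover.

# Appendices

## Appendix A: Functions on an orbit

A *subcube* $C\subseteq\Omega^n$ is obtained by fixing the coordinates outside a set of free coordinates. Its uniform measure is $\gamma_C$.

Let $\mathbb E_i$ average over coordinate $i$, and let $\partial_S=\prod_{i\in S}(1-\mathbb E_i)$. Every function on a subcube has an orthogonal decomposition $g=\sum_Sg_S$, where $g_S$ depends only on the coordinates in $S$ and has mean zero in each of them [11, Chapter 8]. Write $g_m=\sum_{|S|=m}g_S$. The *degree* of $g$ is the largest $m$ with $g_m\ne0$.

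The noise operator is $T_\tau g=\sum_m\tau^mg_m$. For $\tau\in[0,1]$, it averages $g$ over resampling each coordinate independently with probability $1-\tau$.

**Fact 1 (Hypercontractivity [11, Chapter 10]).** *Let $q>2$ and $0\le\tau\le(q-1)^{-1/2}24^{1/q-1/2}$. Under the uniform measure on any subcube, $\|T_\tau g\|_q\le\|g\|_2$ and $\|T_\tau g\|_2\le\|g\|_{q/(q-1)}$.*

We use two consequences, the first with $q=2.1$:

$$\|T_{\sqrt{2/3}}\,g\|_2\le\|g\|_{21/11},\qquad\qquad\|g\|_q\le(24q)^{\deg(g)/2}\|g\|_2\quad(q\ge2). \tag{A1}$$

The next lemma extends the decay estimate of [1] to subcubes. The fixed qubits may be entangled with the free ones.

**Lemma 1 (Decay on a subcube).** *Let $\sigma_C=\mathbb E_{x\sim\gamma_C}\rho_x$. For every Hermitian $A$, the restriction $f$ of $f_A$ to $C$ satisfies*

$$\sum_m(3/2)^m\|f_m\|_{L^2(\gamma_C)}^2\le\operatorname{tr}(A^2\sigma_C).$$

*Proof.* Absorb the fixed gates into $\rho$. Write $A=\sum_PP\otimes A_P$, where $P$ ranges over Pauli operators on the free qubits. In $\sigma_C$ the free qubits are maximally mixed and uncorrelated with the rest, so

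$$\operatorname{tr}(A^2\sigma_C)=\sum_P\operatorname{tr}\big((I\otimes A_P^2)\rho\big).$$

The function $f_{P\otimes A_P}$ depends only on the coordinates in the support $S$ of $P$, and has mean zero in each. These functions are mutually orthogonal. Indeed, for $P\ne P'$, multiplying $U_x$ on the left by a Pauli operator that anticommutes with exactly one of $P,P'$ reverses the sign of their product.

Let $X=\operatorname{tr}_{S^c}((I\otimes A_P)\rho)$, a Hermitian operator on $S$. Since $U_x^\dagger PU_x$ is, up to sign, a uniformly random Pauli operator with support $S$,

$$\|f_{P\otimes A_P}\|_2^2=3^{-|S|}\sum_{Q:\,\operatorname{supp}Q=S}\operatorname{tr}(QX)^2\le(2/3)^{|S|}\operatorname{tr}(X^2).$$

Finally, $\operatorname{tr}(X^2)\le\|X\|_1^2\le\operatorname{tr}((I\otimes|A_P|)\rho)^2\le\operatorname{tr}((I\otimes A_P^2)\rho)$. Summing over $P$ proves the claim. ∎

On the full cube, $(f_A)_m$ is the function associated with the weight-$m$ part of $A$. In particular, $T_\tau f_A=f_{A'}$, where $A'$ is obtained by depolarizing each qubit of $A$. For $\tau\in[0,1]$ we have $\|A'\|\le\|A\|$.

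Let $x^{i\to a}$ be $x$ with coordinate $i$ set to $a$, and define

$$|\nabla g|^2(x)=\sum_i\max_{a\in\Omega}\big(g(x^{i\to a})-g(x)\big)^2.$$

Given two points $x,x'$, let $x^i$ and $x^{ij}$ be $x$ with the indicated coordinates taken from $x'$. Put $\Delta_{ij}g=g(x)-g(x^i)-g(x^j)+g(x^{ij})$.

**Lemma 2 (Smoothness after noise).** *Let $|f|\le1$, $s\in(0,1)$, $g=T_{1-s}f$ and $\Gamma=24/s$. Then for all $x,x'$,*

$$|\nabla g|^2(x)\le\Gamma,\qquad\sum_{i<j}(\Delta_{ij}g)^2\le\Gamma^2.$$

*Proof.* Let $y$ be a noisy copy of $x$. Let $1+\xi_i(y_i)$ be the likelihood ratio of a noisy copy of $x_i'$ to a noisy copy of $x_i$. This ratio is at most $\Gamma$. The $\xi_i$ are therefore independent, with mean zero and $\mathbb E\xi_i^2\le\Gamma$. We have

$$g(x^i)-g(x)=\mathbb E[f(y)\xi_i],\qquad\Delta_{ij}g=\mathbb E[f(y)\xi_i\xi_j].$$

Both claims follow from Bessel's inequality. For the first, choose each $x_i'$ to attain the maximum in the definition of $|\nabla g|^2(x)$. ∎

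## Appendix B: Concentrated measures

### B.1 Decomposition into concentrated pieces

**Definition 1 (Concentrated measure).** A probability measure $\nu$ on $\Omega^r$ is *concentrated* if, whenever $|\nabla\phi|^2\le v$ everywhere and $\nu(\phi\le a)\ge1/2$, we have

$$\nu(\phi\ge a+t)\le3e^{-t^2/(8v)}\qquad\text{for all }t\ge0.$$

Let $\mathrm{KL}(\nu)$ be the relative entropy of $\nu$ to the uniform measure. For $\omega\sim\nu$, write $\omega_{-k}$ for all coordinates except the $k$th, and define

$$\Psi(\nu)=2\sum_{k=1}^r\big[\log24-H(\omega_k\mid\omega_{-k})\big]-\mathrm{KL}(\nu).$$

The uniform measure has $\Psi=0$. Since $H(\omega)\ge\sum_kH(\omega_k\mid\omega_{-k})$, we always have

$$\Psi(\nu)\ge\mathrm{KL}(\nu)\ge0. \tag{B1}$$

If $b$ is a finite random variable and $\nu_b$ is the law of $\omega$ given $b$, then

$$\mathbb E_b\Psi(\nu_b)-\Psi(\nu)=2\sum_kI(b;\omega_k\mid\omega_{-k})-I(b;\omega). \tag{B2}$$

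**Lemma 3 (Decomposition, after Austin [9]).** *Every probability measure $\nu$ on $\Omega^r$ is a mixture of at most $24^r+1$ concentrated measures whose average value of $\Psi$ is at most $\Psi(\nu)$.*

*Proof.* The graph of $\Psi$ over the probability simplex is compact. By Carathéodory's theorem, the least average value of $\Psi$ over all finite decompositions of $\nu$ is attained with at most $24^r+1$ components. Let $\nu'$ be a component of positive weight. By minimality, (B2) applied to $\nu'$ is nonnegative for every $b$.

For a positive function $u$, let $b$ be a bit with $\Pr(b=1\mid\omega)=z\,u(\omega)$. Divide (B2) by $z$ and let $z\to0$. This gives

$$\operatorname{Ent}(u)\le2\sum_k\mathbb E\operatorname{Ent}_k(u). \tag{B3}$$

Here $\operatorname{Ent}(u)=\mathbb E[u\log u]-\mathbb Eu\log\mathbb Eu$ under $\nu'$, and $\operatorname{Ent}_k$ is the same quantity conditional on $\omega_{-k}$.

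The rest is the standard entropy method [12, Chapter 6]. Let $u_k$ be the minimum of $u$ over coordinate $k$. Then

$$\mathbb E\operatorname{Ent}_k(u)\le\mathbb E\big[u\log(u/u_k)-u+u_k\big]\le\tfrac12\mathbb E\big[u\log^2(u/u_k)\big].$$

For $u=e^{\theta\phi}$ with $\theta$ real, (B3) now gives $\operatorname{Ent}(e^{\theta\phi})\le\theta^2v\,\mathbb Ee^{\theta\phi}$. Integrating this differential inequality yields $\log\mathbb Ee^{\theta(\phi-\mathbb E\phi)}\le\theta^2v$. Each tail of $\phi-\mathbb E\phi$ is thus at most $e^{-t^2/(4v)}$.

The lower tail and $\nu'(\phi\le a)\ge1/2$ imply $\mathbb E\phi\le a+2\sqrt v$. For $t\ge2\sqrt v$, the upper tail gives the required bound, because $(t-2\sqrt v)^2\ge t^2/2-4v$. For smaller $t$ the bound exceeds one. ∎

### B.2 Polynomial approximation on a concentrated measure

**Lemma 4 (Resummation).** *For every integer $d\ge1$ there are $d'=O(d)$ and real numbers $c_0,\dots,c_{d'}$, of magnitude at most $e^{O(d)}$, with the following property. Suppose $|g|\le1$ on $\Omega^n$ and $\|g_m\|_{L^2(\gamma)}^2\le(2/3)^m$ for all $m$. Define*

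$$p_g=\sum_{m\le d'}c_mg_m.$$

*Then there is a set $\mathcal G(g)\subseteq\Omega^n$ with $\gamma(\mathcal G(g)^c)\le14(14/15)^d$ such that*

$$\|g-p_g\|_{L^2(\nu)}\le e^{-d}$$

*for every concentrated $\nu$ with $\nu(\mathcal G(g))\ge1/2$.*

*Proof.* We first bound $g_m^2$ by a function whose logarithm is smooth. For $S\subseteq[n]$, let $v_S(x)\in L^2(\Omega^S)$ be the function

$$z\mapsto20^{-|S|/2}(\partial_Sg_m)(z,x_{S^c}).$$

Let $v(x)=\bigoplus_Sv_S(x)$ and $F_m(x)=|v(x)|^2$. The term $S=\emptyset$ shows that $g_m^2\le F_m$. Also

$$\mathbb E_\gamma F_m=(21/20)^m\|g_m\|_2^2\le0.7^m.$$

Define $\mathcal G(g)=\{x:F_m(x)\le(3/4)^m\text{ for all }m>d\}$. Markov's inequality and a union bound give the stated bound on its complement.

Assume $g_m\ne0$. Then $F_m>0$ everywhere, since the terms with $|S|=m$ do not depend on $x$. Let $x,x'$ differ only at coordinate $i$. The terms with $i\in S$ agree at $x$ and $x'$, and we write $u_i^2=\sum_{S\ni i}|v_S(x)|^2$. For $i\notin S$, the change in $\partial_Sg_m$ equals the change in $\partial_{S\cup\{i\}}g_m$. Hence

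$$|v_S(x)-v_S(x')|^2\le2\cdot24\cdot20\,|v_{S\cup\{i\}}(x)|^2.$$

It follows that $|v(x)-v(x')|\le31u_i$. Since $u_i\le|v(x')|$, we also get $|v(x)|\le32|v(x')|$. Therefore

$$|\log F_m(x)-\log F_m(x')|\le2000\,u_i/|v(x)|.$$

As $\sum_iu_i^2\le m|v(x)|^2$, we conclude that $|\nabla\log F_m|^2=O(m)$ everywhere. Definition 1 now gives, for an absolute constant $c>0$,

$$\nu\big(g_m^2>(5/6)^m\big)\le3e^{-cm}\qquad(m>d). \tag{B4}$$

This bound is trivial when $g_m=0$.

Next we extend $T_\tau g$ to complex $\tau$. Expand in Chebyshev polynomials,

$$T_\tau g(x)=\sum_ja_j(x)\,\mathsf T_j(2\tau-1).$$

For any polynomial $r$ of degree less than $j$, including $r=0$, we have $|a_j(x)|\le2\sup_{\tau\in[0,1]}|T_\tau g(x)-r(\tau)|$. Thus

$$|a_j(x)|\le2\min\Big(1,\sum_{m\ge j}|g_m(x)|\Big).$$

For $j>d$, (B4) shows that the sum is $O((5/6)^{j/2})$ outside a set of $\nu$-measure $O(e^{-cj})$. Consequently $\|a_j\|_{L^2(\nu)}=O(e^{-c'(j-d)})$ for all $j\ge0$, with an absolute constant $c'\in(0,1]$.

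Let $E$ be the interior of the ellipse with foci $0,1$ and semimajor axis $\frac12\cosh(c'/2)$. On $E$ we have $|\mathsf T_j(2\tau-1)|\le e^{c'j/2}$ and $|\tau|\le2$. So

$$\sup_{\tau\in E}\|T_\tau g\|_{L^2(\nu)}\le e^{O(d)}.$$

Let $\chi$ be the conformal map from the unit disc onto $E$ with $\chi(0)=0$ and $\chi'(0)>0$. Its Taylor coefficients are real, and $z_0=\chi^{-1}(1)\in(0,1)$ is an absolute constant. Write

$$T_{\chi(z)}g=\sum_jb_jz^j,\qquad b_j=\sum_{m\le j}\big([z^j]\chi^m\big)\,g_m,$$

where $[z^j]$ extracts the coefficient of $z^j$. Cauchy's estimates give $\|b_j\|_{L^2(\nu)}\le e^{O(d)}$ and $|[z^j]\chi^m|\le2^m$.

Take $p_g=\sum_{j\le d'}b_jz_0^j$. It has the required form, with coefficients $|c_m|\le2^m/(1-z_0)$ that do not depend on $g$ or $\nu$. Since $g=\sum_jb_jz_0^j$, the error is at most $e^{O(d)}z_0^{d'}/(1-z_0)$. This is below $e^{-d}$ when $d'$ is a large enough multiple of $d$. ∎

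## Appendix C: Covering observables under a known measure

**Lemma 5 (Small nets).** *Let $K\ge2$, $d'\ge1$, $\Theta\ge1$ and $0<\alpha\le1/2$. Let $\nu$ be a measure of total mass at most one on a subcube $C$, whose density relative to $\gamma_C$ takes values in $\{0\}\cup[\alpha,e^K]$.*

*Let $\mathcal C$ be a set of functions $f_A$ with $\|A\|\le1$. Suppose that each is within $\alpha$, in $L^2(\nu)$, of a function $p$ on $C$ with degree at most $d'$ and $\|p\|_{L^2(\gamma_C)}\le\Theta$. Then $\mathcal C$ contains a $10\alpha$-net $\mathcal N$ for the $L^2(\nu)$ distance with*

$$\log|\mathcal N|\le\Theta^2\,K^{O(d')}\,\alpha^{-O(\log(n+\log(1/\alpha)))}.$$

The point of the bound is that it depends on $K$ through $K^{O(d')}$ and not through $e^K$.

*Proof.* **The Markov operator.** Let $\sigma=\sigma_C+\sum_x\nu(x)\rho_x$. Every $\rho_x$ with $x\in C$ is supported in the support of $\sigma$, so we compress all operators to that subspace. Equip Hermitian operators with the inner product $\operatorname{tr}(XY)$, and let

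$$\mathcal L(X)=\tfrac12(\sigma X+X\sigma).$$

This map is self-adjoint and positive definite, with $\operatorname{tr}(X\mathcal L(X))=\operatorname{tr}(X^2\sigma)$. Its inverse, $X\mapsto2\int_0^\infty e^{-t\sigma}Xe^{-t\sigma}dt$, preserves positivity and sends $\sigma$ to $I$.

For $u\in L^2(\nu)$ define

$$\Phi u=\mathcal L^{-1/2}\Big(\sum_x\nu(x)u(x)\rho_x\Big),\qquad\mathsf M=\Phi^*\Phi.$$

Then $(\mathsf Mu)(x)=\sum_y\nu(y)\operatorname{tr}(\rho_x\mathcal L^{-1}(\rho_y))\,u(y)$. The entries of $\mathsf M$ are nonnegative and its row sums are at most one.

Let $\Pi$ project onto the eigenspaces of $\mathsf M$ with eigenvalue at least $\alpha^2$. We have $f_A=\Phi^*(\mathcal L^{1/2}A)$, and $\mathcal L^{1/2}A$ has squared norm $\operatorname{tr}(A^2\sigma)\le2$. Hence

$$\|f_A-\Pi f_A\|_{L^2(\nu)}\le\sqrt2\,\alpha. \tag{C1}$$

**Smoothing.** Put $q_0=21/11$ and $\tilde u=u\,\nu/\gamma_C$. For any Hermitian $Y$, Lemma 1 and (A1) give

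$$\Big|\sum_x\nu(x)u(x)f_Y(x)\Big|\le\|T_{\sqrt{2/3}}\,\tilde u\|_{L^2(\gamma_C)}\operatorname{tr}(Y^2\sigma_C)^{1/2}\le\|\tilde u\|_{L^{q_0}(\gamma_C)}\operatorname{tr}(Y^2\sigma)^{1/2}.$$

By duality and the density bound,

$$\|\Phi u\|\le\|\tilde u\|_{L^{q_0}(\gamma_C)}\le e^{K/2}\|u\|_{L^{q_0}(\nu)}.$$

The conjugate exponent of $q_0$ is $1.1q_0$. So $\mathsf M$ has norm at most $e^K$ from $L^{q_0}(\nu)$ to $L^{1.1q_0}(\nu)$. For $q\ge q_0$, Jensen's inequality gives $|\mathsf Mu|^{q/q_0}\le\mathsf M|u|^{q/q_0}$, and therefore

$$\|\mathsf Mu\|_{L^{1.1q}(\nu)}\le e^{Kq_0/q}\|u\|_{L^q(\nu)}.$$

Iterate this $t$ times from $q=2$, where $t=O(\log(n+\log(1/\alpha)))$ is chosen so that $2(1.1)^t\ge\log(24^n/\alpha)$. The product of the constants is at most $e^{11K}$. Every atom of $\nu$ has mass at least $\alpha24^{-n}$, so the last norm bounds the supremum norm up to a factor $e$. We obtain

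$$\|\mathsf M^tu\|_{L^\infty(\nu)}\le e^{11K+1}\|u\|_{L^2(\nu)}. \tag{C2}$$

**Counting.** Let $p$ have degree at most $d'$. By Jensen's inequality, (C2) and (A1), every $x$ in the support of $\nu$ satisfies

$$|\mathsf M^tp(x)|\le\big(\mathsf M^t|p|^K(x)\big)^{1/K}\le e^{12}\|p\|_{L^{2K}(\gamma_C)}\le e^{12}(48K)^{d'/2}\|p\|_{L^2(\gamma_C)}.$$

Regard $p\mapsto\mathsf M^tp$ as a map from the functions of degree at most $d'$ in $L^2(\gamma_C)$ to $L^2(\nu)$. The pointwise bound shows that its Hilbert–Schmidt norm is at most $e^{12}(48K)^{d'/2}$. The map $p\mapsto\Pi p$ therefore has Hilbert–Schmidt norm at most

$$H=\alpha^{-2t}e^{12}(48K)^{d'/2}.$$

At most $(H\Theta/\alpha)^2$ of its singular values exceed $\alpha/\Theta$. Let $\mathcal V\subseteq L^2(\nu)$ be the span of the corresponding left singular vectors.

For $f_A\in\mathcal C$ and its approximant $p$, (C1) gives $\|f_A-\Pi p\|_{L^2(\nu)}\le(1+\sqrt2)\alpha$. Moreover, $\Pi p$ is within $\alpha$ of $\mathcal V$. Since $\|f_A\|_{L^2(\nu)}\le1$, the function $f_A$ is within $4\alpha$ of the unit ball of $\mathcal V$. That ball has an $\alpha$-net of size $(3/\alpha)^{\dim\mathcal V}$, so this many balls of radius $5\alpha$ cover $\mathcal C$. Choose one element of $\mathcal C$ from each ball that meets it. ∎

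## Appendix D: Construction of the witnesses

This appendix proves Theorem 3. We write $\mathrm{poly}$ for a quantity bounded by $(d/\epsilon)^{O(1)}$, where the implied constant does not depend on $C_0$. Put

$$L=\log\frac8{\epsilon\delta},\qquad s=\frac\epsilon{100d^2},\qquad\Gamma=\frac{24}s,\qquad\eta=\frac\epsilon{10^4}.$$

We take $C_0$ so large that $L\le d/100$ and each of the finitely many $\mathrm{poly}$ quantities below is at most $e^{d/100}$.

Let $\mathcal F=\{T_{1-s}f_A:\|A\|\le1\}$. Every member of $\mathcal F$ is again of the form $f_{A'}$ with $\|A'\|\le1$. Lemmas 2 and 4 apply to all members of $\mathcal F$.

### D.1 A Gibbs measure on the bad inputs

Let $A$ be as in Theorem 3. After replacing $A$ by $-A$ if necessary, $\gamma(f_A>\epsilon)\ge\delta/2$. Let $\mu_0$ be uniform on $\{f_A>\epsilon\}$, and let $g=T_{1-s}f_A$.

Consider $\tau\mapsto\mathbb E_{\mu_0}T_\tau f_A$ on $[0,1]$. By Lemma 1 and Cauchy–Schwarz, dropping the terms of degree above $d$ changes this function by at most $e^{L/2}(2/3)^{d/2}\le\epsilon/100$. What remains is a polynomial of degree at most $d$ that is bounded by $2$. By the Markov brothers' inequality, its derivative is at most $4d^2$ in magnitude on $[0,1]$. Thus

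$$\mathbb E_{\mu_0}g\ge\epsilon-4d^2s-\epsilon/50\ge3\epsilon/4.$$

Since $g\le1$, we get $\mu_0(g\ge\epsilon/2)\ge\epsilon/4$. Hence $\gamma(g\ge\epsilon/2)\ge e^{-L}$.

Fix a nondecreasing $C^2$ function $V$ that vanishes on $(-\infty,\epsilon/4]$, equals $3L$ on $[\epsilon/2,\infty)$, and has $V',|V''|\le\mathrm{poly}$. Let $\mu$ be the probability measure proportional to $e^{V(g)}\gamma$. Its normalizing constant is at least $e^{2L}$, so

$$\mu\le e^L\gamma,\qquad\mu(g\le\epsilon/4)\le e^{-2L}\le\eta. \tag{D1}$$

### D.2 The ideal walk

Partition $[n]$ into $B$ blocks, some of which may be empty. Draw $x_0\sim\mu$, and independently draw $\omega=(\omega^1,\dots,\omega^R)$ uniformly from $(\Omega^n)^R$.

At step $j=1,\dots,B$, form the following *candidates*. Let $y_{j,0}=x_{j-1}$. For $1\le r\le R$, let $y_{j,r}$ be $x_{j-1}$ with block $j$ overwritten by block $j$ of $\omega^r$. Choose $r_j\in\{0,\dots,R\}$ with probability proportional to $e^{V(g(y_{j,r}))}$, and set $x_j=y_{j,r_j}$. This is a standard update with multiple proposals [13].

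**Lemma 6 (One sweep refreshes every coordinate).** *Every $x_j$ has law $\mu$, and every candidate has density at most $e^L$ relative to $\gamma$. Moreover, there are $B,R\le\mathrm{poly}$, independent of $A$, such that for some partition*

$$\sum_{j=1}^B\Pr(r_j=0)\le\eta.$$

*Proof.* Let $G=(\mu/\gamma)^{1/2}$ and suppose that $x_{j-1}\sim\mu$. Drop the index $j$ from the candidates. Let $\mathbb E'$ refer to candidates that share uniform coordinates outside block $j$ and are independent and uniform inside it. Relative to this law, the weight of seeing $y_0,\dots,y_R$ and choosing $r$ is

$$\frac{G(y_0)^2\,G(y_r)^2}{\sum_{r'}G(y_{r'})^2}.$$

It is symmetric under exchanging $y_0$ and $y_r$, so $x_j\sim\mu$. Resampling a block uniformly does not increase the maximum density, which gives the claim about candidates. Symmetry also gives

$$\Pr(r_j=0)=\frac1{R+1}\,\mathbb E'\,\frac{\sum_rG(y_r)^4}{\sum_rG(y_r)^2}\le\frac{\mathbb E'\max_rG(y_r)^2}{R+1}.$$

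Write $G=G^{(j)}+J$, where $G^{(j)}$ is the sum of the components $G_S$ for which $S$ contains at least two coordinates of block $j$. Once the other blocks are fixed, $J$ has degree at most one, so $\|J\|_4^2\le96\|J\|_2^2$ by (A1). Bound $\max_rG^{(j)}(y_r)^2$ by the sum over $r$, and bound $\max_rJ(y_r)^2$ by $(\sum_rJ(y_r)^4)^{1/2}$. We obtain

$$\Pr(r_j=0)\le2\|G^{(j)}\|_2^2+192/\sqrt R. \tag{D2}$$

If coordinates are assigned to blocks independently and uniformly, the mean of $\sum_j\|G^{(j)}\|_2^2$ is at most $\Lambda/B$, where

$$\Lambda=\sum_{i<k}\|\partial_{\{i,k\}}G\|_2^2.$$

It remains to show that $\Lambda\le\mathrm{poly}$. For independent uniform $x,x'$ we have $\|\partial_{\{i,k\}}G\|_2^2=\frac14\mathbb E(\Delta_{ik}G)^2$. By symmetry among the four points $x,x^i,x^k,x^{ik}$, this is at most the expectation of $(\Delta_{ik}G)^2$ restricted to the event that $g$ is largest at $x$ among these four points.

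Write $G=\varphi(g)$, where $\varphi$ is proportional to $e^{V/2}$. Since $\varphi$ is nondecreasing, $|\varphi'|$ and $|\varphi''|$ are at most $\mathrm{poly}\cdot G(x)$ on $(-\infty,g(x)]$. On the event above, $a_i=g(x^i)-g(x)$ and $a_k=g(x^k)-g(x)$ are nonpositive, and

$$g(x^{ik})=g(x)+a_i+a_k+\Delta_{ik}g\le g(x).$$

The mean value theorem therefore gives

$$|\Delta_{ik}G|\le\mathrm{poly}\cdot G(x)\big(|a_ia_k|+|\Delta_{ik}g|\big).$$

Squaring, summing and using Lemma 2, we find $\Lambda\le\mathrm{poly}\cdot\Gamma^2\,\mathbb E_\gamma G^2=\mathrm{poly}$. Choose first $B$ and then $R$ large enough that the sum of (D2) over $j$ is at most $\eta$. ∎

### D.3 The simulated walk

Let $V_1=\sup V'$, and set

$$K_0=10BR\,\Gamma V_1^2,\qquad\alpha=\frac\eta{14BR(1+V_1)},\qquad K=\frac{K_0+1}\alpha.$$

Then $K_0$, $K$ and $1/\alpha$ are all $\mathrm{poly}$. In particular, $e^{-d}\le\alpha$.

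Let $C_j$ be the subcube in which blocks $1,\dots,j$ are free and the other coordinates agree with $x_0$. By (D1),

$$\mathbb E_{x_0\sim\mu}\|p_g\|_{L^2(\gamma_{C_j})}^2\le e^L\|p_g\|_{L^2(\gamma)}^2\le e^{O(d)}.$$

We can therefore fix $\Theta=e^{O(d)}$, independent of $A$, such that with probability at least $9/10$,

$$\|p_g\|_{L^2(\gamma_{C_j})}\le\Theta\quad\text{for all }j. \tag{D3}$$

Let $\lambda$ be a probability measure on a subcube $C$ with relative entropy at most $K_0$ to $\gamma_C$. Let $\lambda^\circ$ be its restriction to the points where its density lies in $[\alpha,e^K]$. This removes mass at most $2\alpha$. Indeed, the points of low density carry mass at most $\alpha$. The positive part of the log density has mean at most $K_0+1$, so the points of high density also carry mass at most $\alpha$. Define

$$\mathcal C(\lambda,C)=\big\{u\in\mathcal F:\ \|u-p_u\|_{L^2(\lambda^\circ)}\le\alpha,\ \ \|p_u\|_{L^2(\gamma_C)}\le\Theta\big\}.$$

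We make two choices in advance, without reference to $A$.

- For every such pair $(\lambda,C)$, fix a net $\mathcal N(\lambda,C)\subseteq\mathcal C(\lambda,C)$ from Lemma 5. Its size satisfies
$$\log|\mathcal N(\lambda,C)|\le(d/\epsilon)^{O(d+\log n)}. \tag{D4}$$
- For every probability measure on $\Omega^{nR}$, fix a decomposition from Lemma 3.

The simulated walk $\hat x_j$ uses the same partition, $x_0$ and $\omega$ as the ideal walk. Its candidates $\hat y_{j,r}$ are formed from $\hat x_{j-1}$ in the same way, starting from $\hat x_0=x_0$. It keeps a *transcript*, which initially consists of the partition and $x_0$. Throughout, $\nu$ denotes the law of $\omega$ conditional on the current transcript. Initially $\nu$ is uniform.

If (D3) fails, the walk aborts. Otherwise it runs the following round for $j=1,\dots,B+1$.

1. **Split.** Take the fixed decomposition of $\nu$. Sample the index of a component from its posterior law given $\omega$, and append it to the transcript. Now $\nu$ is that component, so it is concentrated.
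2. **Check.** Call $\hat y_{j,1},\dots,\hat y_{j,R}$ the *active points* if $j\le B$. If $j=B+1$, the only active point is $\hat x_B$. Abort if $\mathrm{KL}(\nu)>K_0$, or if some active point lies in $\mathcal G(g)$ with $\nu$-probability less than $1/2$. Otherwise, if $j=B+1$, finish.
3. **Move.** Let $\lambda_r$ be the law of $\hat y_{j,r}$ under $\nu$. Choose $h_r\in\mathcal N(\lambda_r,C_j)$ closest to $g$ in $L^2(\lambda_r^\circ)$. Sample $\hat r_j\in\{1,\dots,R\}$ with probability proportional to $e^{V(h_r(\hat y_{j,r}))}$, and set $\hat x_j=\hat y_{j,\hat r_j}$. Append $\hat r_j$ and the positions of $h_1,\dots,h_R$ in their nets.

The choice of $h_r$ and the decision to abort are determined by $g$ and the transcript, so they do not change $\nu$. The updates of $\nu$ in steps 1 and 3 involve only entries of the transcript. Hence **the transcript determines $\nu$ by a rule that does not involve $A$.**

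Given the transcript, an active point is obtained by copying distinct coordinates of $\omega$ into the free positions of its subcube. Its law is therefore concentrated. If step 2 is passed, this law has relative entropy at most $K_0$ to the uniform measure on that subcube, and Lemma 4 applies to it. Together with (D3), this shows that $g\in\mathcal C(\lambda_r,C_j)$ in step 3. Adding the contribution of the mass removed from $\lambda_r$, we get

$$\mathbb E_{\lambda_r}|h_r-g|\le10\alpha+2\cdot2\alpha=14\alpha. \tag{D5}$$

### D.4 The simulation succeeds with positive probability

For $\ell\in\mathbb R^R$, let $\pi(\ell)$ be the distribution proportional to $(e^{\ell_r})_r$. The Hessian of $\log\sum_re^{\ell_r}$ is a covariance matrix, so Taylor's theorem and Pinsker's inequality give

$$\mathrm{KL}\big(\pi(\ell)\,\|\,\pi(\ell')\big)\le\tfrac12\|\ell-\ell'\|_\infty^2,\qquad d_{\mathrm{TV}}\big(\pi(\ell),\pi(\ell')\big)\le\|\ell-\ell'\|_\infty. \tag{D6}$$

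**Entropy.** In step 3, put $\ell_r(\omega)=V(h_r(\hat y_{j,r}))$. Since $h_r\in\mathcal F$, Lemma 2 gives $|\nabla\ell_r|^2\le\Gamma V_1^2$. For any fixed $a\in\Omega$,

$$I(\hat r_j;\omega_k\mid\omega_{-k})\le\mathbb E\,\mathrm{KL}\big(\pi(\ell(\omega))\,\big\|\,\pi(\ell(\omega^{k\to a}))\big),$$

because the second distribution depends only on $\omega_{-k}$. By (D6), the sum over $k$ is at most $R\Gamma V_1^2/2$. By (B2), step 3 increases $\Psi(\nu)$ by at most $R\Gamma V_1^2$ in expectation. Step 1 does not increase it in expectation.

The value of $\Psi(\nu)$ when the walk aborts or finishes thus has mean at most $K_0/10$. By (B1), the walk aborts because $\mathrm{KL}(\nu)>K_0$ with probability at most $1/10$.

**Coupling.** At each step, couple $r_j$ and $\hat r_j$ maximally, conditional on $\omega$ and the whole past. A *mismatch* is a step, executed by the simulation, at which they differ. Up to the first mismatch the two walks have the same candidates. Lemma 6, (D5) and (D6) give

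$$\Pr(\text{some mismatch})\le\eta+14BRV_1\alpha\le2\eta.$$

Let $\mathsf F$ be the event that a mismatch occurs or that some ideal candidate lies outside $\mathcal G(g)$. By Lemmas 4 and 6,

$$\Pr(\mathsf F)\le2\eta+14B(R+1)e^L(14/15)^d\le3\eta.$$

An active point can lie outside $\mathcal G(g)$ only on $\mathsf F$. So, conditional on a transcript that aborts by the second test in step 2, $\mathsf F$ has probability more than $1/2$. Such transcripts have total probability at most $6\eta$.

**The endpoint.** For a finished transcript, let $\lambda$ be the law of $\hat x_B$ under $\nu$. By the coupling and (D1),

$$\Pr\big(\text{the walk finishes and }g(\hat x_B)\le\epsilon/4\big)\le3\eta.$$

By Markov's inequality, the finished transcripts with $\lambda(g\le\epsilon/4)>\epsilon/100$ have total probability at most $0.03$.

The four ways to fail have total probability at most $0.1+0.1+6\eta+0.03<1$. So some finished transcript has $\lambda(g\le\epsilon/4)\le\epsilon/100$, and hence $\mathbb E_\lambda g\ge\epsilon/5$. This transcript passed step 2 of the last round, so Lemma 4 applies to $\lambda$. Therefore

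$$\int p_g\,d\lambda^\circ\ge\frac\epsilon5-2\alpha-e^{-d}\ge\frac\epsilon8. \tag{D7}$$

### D.5 Proof of Theorem 3

For every finished transcript that can arise from any $A$, define a Hermitian operator $W$ by

$$\langle W,Y\rangle=\int\sum_{m\le d'}c_m(1-s)^m(f_Y)_m\,d\lambda^\circ\qquad\text{for all Hermitian }Y.$$

Let $\mathcal W$ be the set of these operators. Inequality (D7) is the required witness property.

The right side depends only on the Pauli coefficients of $Y$ of weight at most $d'=O(d)$, so $W$ is $d'$-local. Call the integrand $p$. Lemma 1 gives $\|p\|_{L^2(\gamma)}\le e^{O(d)}\|Y\|_{\mathrm{Pauli},2}$. Since $C_B=\Omega^n$, we have $\lambda^\circ\le e^K\gamma$. Hölder's inequality and (A1) then give

$$|\langle W,Y\rangle|\le e\,\|p\|_{L^K(\gamma)}\le e\,(24K)^{d'/2}\,e^{O(d)}\,\|Y\|_{\mathrm{Pauli},2}.$$

Hence $\|W\|_{\mathrm{Pauli},2}\le(d/\epsilon)^{O(d)}$.

Finally, $W$ is determined by the transcript. A transcript consists of a partition, a point $x_0$, $B+1$ component indices of $O(nR)$ bits each, $B$ indices $\hat r_j$, and $BR$ positions in nets. By (D4),

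$$\log|\mathcal W|\le n\cdot\mathrm{poly}+BR\,(d/\epsilon)^{O(d+\log n)}=(d/\epsilon)^{O(d+\log n)}.\qquad∎$$

## Appendix E: Learning from randomized experiments

This appendix proves Theorem 1.

### E.1 Learning algorithm

If $M\le n$, let $\mathcal O$ be the given family. Otherwise, let $\mathcal O$ be the set of Pauli operators of weight at most $\kappa$. In both cases $|\mathcal O|\le(4M_*)^\kappa$. Set

$$\epsilon_1=\frac\epsilon{4C_*},\qquad\delta_1=\frac\delta{2|\mathcal O|}.$$

To involve only finitely many sets of witnesses, fix a finite list of states that is $\epsilon_1$-dense in trace norm. Given a test state, let $\bar\rho$ be the first state in the list within $\epsilon_1$ of its orbit. This choice depends only on the orbit. Let $\mathcal W$ be the set from Theorem 3 for $\bar\rho,\epsilon_1,\delta_1$. The corresponding parameter $d$ is $O(\log(M_*/(\epsilon\delta)))$.

Run the algorithm of Section III A with the observables $\mathcal O$ and tolerance $\epsilon_1/10$. The map $\hat{\mathcal E}$ is chosen as a function of $\bar\rho$ and the dataset alone. If no CPTP map is consistent with the estimates, choose an arbitrary one.

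### E.2 Rigorous performance guarantee

Condition on the orbit of the test state. By local flatness, the test state is distributed as $U_x\rho'U_x^\dagger$, where $x\sim\gamma$ and $\rho'$ is a member of the orbit with $\|\rho'-\bar\rho\|_1\le\epsilon_1$.

For a random product stabilizer state $\psi$,

$$\mathbb E[\operatorname{tr}(P\psi)\operatorname{tr}(Q\psi)]=3^{-|P|}\mathbf 1[P=Q].$$

The estimator (4) therefore has mean $\langle W,\mathcal E^\dagger(O)\rangle$. By (3) we have $|y_\ell(O)|\le3^\kappa C_*$, and so

$$\mathbb EX_\ell(W,O)^2\le9^\kappa C_*^2\sum_P3^{|P|}w_P^2\le(d/\epsilon_1)^{O(d)}.$$

Consequently, medians of means estimate all these quantities to within $\epsilon_1/10$, with probability at least $1-\delta/2$, from

$$N=(d/\epsilon_1)^{O(d)}\log\frac{2|\mathcal W||\mathcal O|}\delta=(d/\epsilon_1)^{O(d+\log n)}$$

experiments. This is the stated sample size, because $d+\log n=O(\log(n/(\epsilon\delta)))$ and $\log(d/\epsilon_1)=O(\log(1/\epsilon)+\log\log(M_*/\delta))$.

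Suppose that all estimates are accurate. Then $\mathcal E$ is consistent with them, so $\hat{\mathcal E}$ is too. For $O\in\mathcal O$, the operator $A=(\hat{\mathcal E}^\dagger(O)-\mathcal E^\dagger(O))/2$ satisfies $\|A\|\le1$ and

$$|\langle W,A\rangle|\le\epsilon_1/10<\epsilon_1/8\qquad\text{for all }W\in\mathcal W.$$

By Theorem 3, $|\operatorname{tr}(AU_x\bar\rho U_x^\dagger)|\le\epsilon_1$ except with probability $\delta_1$. Replacing $\bar\rho$ by $\rho'$ adds at most $\epsilon_1$. By a union bound, except with probability $\delta/2$, every $O\in\mathcal O$ is predicted to within $4\epsilon_1=\epsilon/C_*$.

This completes the proof when $M\le n$. When $M>n$, linearity and (3) give error at most $\epsilon$ for every bounded-degree observable of norm at most one. ∎

## Appendix F: Optimality of Theorem 1

This appendix proves Theorem 2. Since $M_0$ is large, we may assume that $M$ and $n$ are large and that $1\le k=O(\log n)$.

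### F.1 A random process

Let $m=\binom nk$. Draw independent standard Gaussians $w_{i,S}$ for $i\le M$ and $|S|=k$. For $z\in\{\pm1\}^n$, define

$$H_i(z)=\frac1{\sqrt m}\sum_{|S|=k}w_{i,S}\prod_{a\in S}z_a,\qquad\varphi(t)=\max(-1,\min(1,t/4)).$$

The process $\mathcal E_w$ measures all qubits in the $Z$ basis and obtains $z$. It prepares each output qubit $i\le M$ in the state $(I+\varphi(H_i(z))Z)/2$, and the remaining qubits in $|0\rangle$. For a product stabilizer input $\psi$, the quantities to be predicted are

$$f_i^w(\psi)=\mathbb E_{z\mid\psi}\,\varphi(H_i(z)).$$

### F.2 A fixed predictor rarely succeeds

Let $\theta$ be the piecewise linear function that equals $1$ on $[0,\epsilon]$ and $0$ on $[2\epsilon,\infty)$. For a fixed function $h$, put

$$S_h(w)=\mathbb E_\psi\,\theta\Big(\max_{i\le M}\big|h(\psi,Z_i)-f_i^w(\psi)\big|\Big).$$

This bounds the fraction of inputs on which all $M$ predictions are $\epsilon$-accurate.

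**Lemma 7 (Success of a fixed predictor).** *For every $h$, we have $\Pr_w(S_h(w)>1/4)\le e^{-\epsilon^2m/8}$.*

*Proof.* Fix $\psi$, and let $J$ be the set of qubits that are in $Z$ eigenstates. The outcome $z$ is fixed on $J$ and uniform elsewhere. Write $H_i(z)=G_i+Y_i(z)$, where $G_i$ collects the terms with $S\subseteq J$. Then $G_i$ is a centered Gaussian, independent of the coefficients of $Y_i$, with variance $v=\binom{|J|}k/m$.

By Chebyshev's inequality, $|J|\ge n/3-2\sqrt n$ for at least $15/16$ of the inputs. For these inputs,

$$v\ge\big((|J|-k)/n\big)^k\ge3^{-k}/2.$$

With probability at least $1/2$ over the coefficients of $Y_i$, we have $\mathbb E_zY_i^2\le2$, and hence $\Pr_z(|Y_i|\le2)\ge1/2$. Fix such coefficients. As a function of $G_i$, the value $f_i^w(\psi)$ is nondecreasing and has slope at least $1/8$ on $[-2,2]$. Its values at $\pm17\epsilon$ therefore differ by more than $4\epsilon$. So the prediction errs by more than $2\epsilon$ throughout one of the half-lines $G_i\ge17\epsilon$ and $G_i\le-17\epsilon$.

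By the choice of $k$, we have $(17\epsilon)^2/v\le\frac12\log M$. For large $M$, each half-line thus has probability at least $2M^{-1/2}$. The coefficients for different $i$ are independent, so all errors are at most $2\epsilon$ with probability at most $(1-M^{-1/2})^M\le1/16$. Averaging over $\psi$ gives $\mathbb E_wS_h\le1/8$.

When $\psi$ is random, $z$ is uniform. Hence

$$|S_h(w)-S_h(w')|\le\frac1\epsilon\Big(\mathbb E_\psi\sum_i\big|f_i^w(\psi)-f_i^{w'}(\psi)\big|^2\Big)^{1/2}\le\frac{\|w-w'\|_2}{4\epsilon\sqrt m}.$$

A $b$-Lipschitz function of independent standard Gaussians exceeds its mean by $t$ with probability at most $e^{-t^2/(2b^2)}$ [12, Chapter 5]. Taking $t=1/8$ proves the lemma. ∎

### F.3 Proof of Theorem 2

Let $\mathcal E_0$ discard its input and prepare $(I/2)^{\otimes M}\otimes|0\rangle\langle0|^{\otimes(n-M)}$. The process $\mathcal E_w$ performs a measurement with $2^M$ outcomes and writes the outcome on the first $M$ qubits. Each measurement effect is at most $I$, so $2^M\mathcal E_0-\mathcal E_w$ is completely positive.

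Replace the $N$ calls one at a time. This shows that the law of the output $h$ under $\mathcal E_w$ is at most $2^{MN}$ times its law under $\mathcal E_0$, for any protocol. The latter law does not depend on $w$. By Lemma 7, the success probability averaged over $w$ is therefore at most

$$\frac14+2^{MN}e^{-\epsilon^2m/8}.$$

By assumption it is at least $1/2$. Hence $MN\log2\ge\epsilon^2m/8-\log4$, which implies the stated bound. ∎
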